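\documentclass[english,onecolumn]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\theoremstyle{definition}
\newtheorem{thm}{Theorem}
\newtheorem{lmm}{Lemma}
\newtheorem{defn}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\II}{\mathsf{I}}
\newcommand{\DD}{\mathsf{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Robust Gaussian Joint Source-Channel Coding at Near-Zero Bandwidth: A Second-Order Optimal Scheme for Small Continuous Profiles}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A Gaussian source is to be sent over a Gaussian channel of unknown quality $Q$, with a vanishing bandwidth factor, so that a prescribed fidelity-quality profile is met. A hybrid scheme is presented whose digital layers select the source samples carried by the analog layer. It contains the achievability theorem of Baniasadi and Tuncel as a special case. Together with a new converse, it determines the minimum power for the profile $\epsilon\cF$ up to $o(\epsilon^2)$ as $\epsilon\to0$, for every bounded continuous $\cF$ with $\sup_Q\cF(Q)/Q<\infty$. For the rational profile with order two at full amplitude, the gap between the upper and lower bounds is reduced from the reported 13 dB to less than 1 dB.
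\end{abstract}

\section{Introduction}

Suppose that a unit-variance Gaussian source is sent without feedback over an additive white Gaussian noise (AWGN) channel with power $P$ and $\kappa$ channel uses per source symbol. If the transmitter knows the noise variance $N$, separate source and channel coding attains the optimal distortion $(1+P/N)^{-\kappa}$.

Baniasadi and Tuncel \cite{BT} asked what can be done when only the receiver knows the quality $Q=1/N$ and $\kappa$ is close to zero. The distortion then has the form $1-\kappa F(Q)$, and $F$ is called the \emph{fidelity}. The problem is to find the least power $P_{\min}(\cF)$ with which one encoder attains $F(Q)\ge\cF(Q)$ for all $Q>0$. They showed that
\begin{equation}\label{oldlb}
P_{\min}(\cF)\ge\sup_{Q>0}\frac{e^{\cF(Q)}-1}{Q}.
\end{equation}
Their main theorem states that an analog layer and a dirty-paper layer, with total power $P=P_a+P_d$, achieve
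\begin{equation}\label{oldub}
F(Q)=\frac{P_aQ}{1+PQ}+\ln(1+P_dQ_d)\,\mathbf 1\{Q\ge Q_d\}.
\end{equation}

We put digital rate to a different use. When $\kappa$ is small, there are many more source samples than the analog layer can carry. We let the encoder choose blocks of samples that happen to be aligned with each other, and the digital layers announce the choices. A small rate $R$ spent on quantization adds $O(R)$ to the fidelity. Spent on selection, it multiplies the analog fidelity by $1+\Theta(\sqrt R)$. The resulting Theorem~\ref{thm:ach} contains (\ref{oldub}) and has two consequences.

(i) Let $\cF$ be bounded and continuous, with $0<a=\sup_Q\cF(Q)/Q<\infty$. Let $Q_*$ be the largest maximizer of $\cF(Q)/Q$, or $0$ if there is none, and let
\begin{equation}\label{eta}
\eta(Q)=\frac1a\sup_{0<Q'\le Q}\frac{\cF(Q')}{Q'}.
\end{equation}
We prove that, as $\epsilon\to0$,
\begin{equation}\label{main}
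P_{\min}(\epsilon\cF)=a\epsilon+\frac{a^2\epsilon^2}{2}\int_0^{Q_*}\big(1+\eta(Q)^2\big)\,dQ+o(\epsilon^2).
\end{equation}
The bound (\ref{oldlb}) gives this expansion with $\eta$ replaced by $0$. The scheme of \cite{BT}, with any number of layers, gives it with $\eta$ replaced by $1$. Our converse applies to all encoders of all block lengths.

(ii) For the rational profile with order two, $\cF(Q)=\alpha Q^2/(1+\alpha Q^2)$, we prove $P_{\min}(\cF)<0.841\sqrt\alpha$, while (\ref{oldlb}) gives $P_{\min}(\cF)>0.672\sqrt\alpha$. The gap is below 1 dB, compared with about 13 dB in \cite{BT}. The exact value at this amplitude remains open.

Section II fixes the notation and Section III discusses earlier work. The converse is proved in Section IV and the scheme is analyzed in Section V. Section VI derives (i) and (ii).

\section{Preliminaries and Notation}

An encoder maps $X\sim\mathcal N(0,\mathbf I_n)$ to $U\in\mathbb R^m$. Its power is $\frac1m\E|U|^2$. The receiver observes $V=U+W$ with $W\sim\mathcal N(0,Q^{-1}\mathbf I_m)$. The least distortion per source symbol is $1-\frac mnF(Q)$, where
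\[
F(Q)=\frac1m\E\big|\E[X|V]\big|^2.
\]

\begin{defn}
The pair $(\cF,P)$, with $\cF\ge0$, is \emph{achievable} if some sequence of encoders has $m/n\to0$, limit superior of the power at most $P$, and $\liminf F(Q)\ge\cF(Q)$ for every $Q>0$. The infimum of such $P$ is $P_{\min}(\cF)$.
\end{defn}

This is the same $P_{\min}$ as in \cite{BT}, where $-\cF$ is the slope at $\kappa=0$ of a family of achievable distortion profiles starting from $1$. Given such a family, choose codes with tolerance $\kappa^2$. Conversely, repeating an encoder and appending unused source samples realizes any smaller $\kappa$ with distortion at most $1-\kappa\min\{F,\cF\}$. Every $F$ is nondecreasing. Hence a profile with finitely many discontinuities need only be met on a countable dense set containing them, which justifies the diagonal limits taken below.

For vectors and matrices, $|\cdot|$ is the Euclidean (Frobenius) norm, and $|\cdot|_{\op}$ is the operator norm. We normalize per channel use and measure information in nats:
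\[
\ip\xi\zeta=\tfrac1m\E[\xi\cdot\zeta],\quad \|\xi\|^2=\ip\xi\xi,\quad \II=\tfrac2m I,\quad
\DD_\sigma(\xi|T)=\tfrac2m\E\,D\big(P_{\xi|T}\,\|\,\mathcal N(0,\sigma\mathbf I)\big).
\]
Note that $\DD_\sigma(\xi|T,T')=\DD_\sigma(\xi|T)+\II(\xi;T'|T)$. We use four standard facts.

First, with $\hat\xi=\E[\xi|T]$, expanding the Gaussian density gives
\begin{equation}\label{mean}
\sigma\DD_\sigma(\xi|T)=\|\hat\xi\|^2+\sigma\DD_\sigma(\xi-\hat\xi|T)\ge\|\hat\xi\|^2.
\end{equation}

Second, let $M=M(T)$ be a square matrix of rank at most $m$ with $|M|_{\op}\le\lambda$. If $\sigma\le1$ and $\DD_\sigma(\xi|T)\le d\le1$, then
\begin{equation}\label{quad}
\big|\ip\xi{M\xi}-\tfrac\sigma m\E\Tr M\big|\le3\lambda\sqrt d.
\end{equation}
Indeed, a standard Gaussian $Z$ satisfies $\ln\E e^{\theta(Z^TMZ-\Tr M)}\le2m\theta^2\lambda^2$ for $|\theta|\lambda\le\frac14$. Apply the Donsker--Varadhan inequality with $\theta=\pm\sqrt d/(4\lambda)$.

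Third, let $\xi_1,\xi_2$ be observed through independent AWGN channels of qualities $s_1,s_2$. Let $\Psi(s_1,s_2)$ be the normalized information $\II$ between the inputs and the outputs, and let $C_{ij}$ be the blocks of the conditional covariance of the inputs given the outputs. Then \cite{GSV,PP}
\begin{equation}\label{immse}
\partial_i\Psi=\tfrac1m\E\Tr C_{ii},\qquad \partial_i\partial_j\Psi=-\|C_{ij}\|^2.
\end{equation}
We use the first identity for square-integrable inputs and the second for bounded inputs.

Fourth, let $\beta$ be a standard Brownian bridge independent of $(\xi,T)$, and let $\xi_\tau=\tau\xi+\beta_\tau$. F\"ollmer's formula \cite[Thm.~2 and Lemma~10]{Lehec} gives
\begin{equation}\label{follmer}
\DD_1(\xi|T)=\int_0^1\Big\|\E\Big[\frac{\xi-\xi_\tau}{1-\tau}\,\Big|\,\xi_\tau,T\Big]\Big\|^2d\tau.
\end{equation}

\section{Related Work}

The closest work is \cite{BT}, which also extends (\ref{oldub}) to several dirty-paper layers. The profile formulation comes from \cite{KT}, where the bandwidth is unlimited. Later schemes for that regime appear in \cite{LK}.

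In \cite{PPR}, superposition, dirty-paper and Wyner--Ziv coding are combined with an analog layer for two receivers. The source components carried by the analog layer are fixed in advance. In our scheme they depend on the source realization.

In \cite{RFZ} and \cite{TDS}, outer bounds for broadcasting a Gaussian source are derived. Under bandwidth compression they reduce to the point-to-point bound \cite{YLL}, and so to (\ref{oldlb}). We know of no stronger published converse for this regime.

In \cite{NW}, a Gaussian source is compressed by reporting the positions of extreme samples, and \cite{VST} selects dictionary columns greedily by inner product. Our selection rule borrows from both, but its purpose is to strengthen an analog signal.

The expansion (\ref{main}) is in the spirit of the wideband slope of \cite{Verdu}. Its converse uses the information-based decoupling of \cite{RZ}, and interpolation between two Gaussian observations as in \cite{Guerra,BM}. The use of a whole path of auxiliary Gaussian observations in Lemma~\ref{lem:deficit} is close to the recent Bayesian treatments of Gaussian suprema and couplings in \cite{Zadik,SubG,EOT}.

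\section{A Lower Bound on $P_{\min}(\cF)$ at Low Power}

By scaling the channel input, we may place the critical quality at $1$.

\begin{thm}\label{thm:conv}
Consider a sequence of encoders, of arbitrary dimensions, with powers at most $P$, where $P\to0$. Let $\phi(t)=\liminf F(t)/(Pt)$, and suppose that $\phi(t)\to1$ as $t\uparrow1$. Then
\[
\liminf\frac{P-F(1)}{P^2}\ge\frac12\int_0^1\Big(1+\sup_{0<s\le t}\phi(s)^2\Big)dt.
\]
\end{thm}

We first show that the decoder is nearly linear in the channel noise, with a random matrix $A$ that weaker receivers must partly know. We then bound the cost of conveying $A$ to them.

By passing to a subsequence, we may assume $P-F(1)\le cP^2$ for a constant $c$. We may also assume that each $U$ is bounded. Indeed, replacing $U$ by $U\mathbf 1\{|U|\le r\}$ changes the law of $(X,V)$ by at most $\Pr\{|U|>r\}$ in total variation. For large $r$, it therefore changes $F$ by less than $P^3$, uniformly in $Q$. All $o(\cdot)$ terms refer to the sequence.

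Realize all channels together as $V_t=tU+B_t$, $t\geq0$, where $B$ is a standard Brownian motion in $\mathbb R^m$. Then $V_t$ has quality $t$ and is a sufficient statistic for the path up to time $t$. Put
\[
\hat X_t=\E[X|V_t],\quad \hat U_t=\E[U|V_t],\quad C_t=\operatorname{Cov}(U|V_t),\quad J(t)=\II(U;V_t).
\]
By (\ref{mean}), $F(t)\le J(t)\le Pt$ and
\[
\Delta:=J(1)-F(1)=\DD_1(X-\hat X_1|V_1)\le cP^2.
\]
The function $Pt-J(t)$ is convex, nonnegative, and at most $cP^2$ at $t=1$. With (\ref{immse}), this gives, for $t<1$,
\begin{equation}\label{small}
\max\Big\{\|\hat U_t\|^2,\ \int_0^t\|C_s\|^2ds\Big\}\le P-J'(t)\le\frac{cP^2}{1-t}.
\end{equation}

A \emph{replica at level $t$} is a pair $(X',U')$ drawn from the conditional law of $(X,U)$ given $V_t$, conditionally independently of everything else. Note that $X'-U'-(U,V_t)$ is a Markov chain.

\begin{lmm}\label{lem:replica}
A replica at level $t$ satisfies $\II(U;U')+\DD_t(B_t-tU'|U,U')\le2t\|\hat U_t\|^2$.
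\end{lmm}
\begin{IEEEproof}
Let $\ell(u,v)=e^{u\cdot v-t|u|^2/2}$ and $\bar\ell(v)=\E\ell(U,v)$. With respect to $P_U\otimes P_U\otimes\mathcal N(0,t\mathbf I)$, the triple $(U,U',V_t)$ has density $\ell(u,v)\ell(u',v)/\bar\ell(v)$. Compare it with the law under which $U,U'$ are independent and $V_t\sim\mathcal N(t(U+U'),t\mathbf I)$, whose density is $\ell(u,v)\ell(u',v)e^{-tu\cdot u'}$. The divergence is
\[
t\,\E[U\cdot U']-\E\ln\bar\ell(V_t)\le t\,\E|\hat U_t|^2,
\]
since $\E\ln\bar\ell(V_t)$ is itself a divergence. The chain rule gives the claim.
\end{IEEEproof}

For a matrix $A$, let $A^{(L)}$ be $A$ with its singular values clipped at $\sqrt{LP}$. This is the Frobenius projection onto a convex set, so it is $1$-Lipschitz.

\begin{lmm}\label{lem:linear}
There is a random $n\times m$ matrix $A$, with $(X,A)$ independent of $B$, such that
\begin{enumerate}[(a)]
\item $\|A\|^2\le P$, $|A|_{\op}^2\le P^{3/4}$, and $\II(X;A)=o(P)$;
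\item $\|\hat X_1-AB_1\|^2=o(P)$;
\item $F(s)=s\|\E[A|V_s]\|^2+o(P)$ for $0<s\le1$;
\item $\delta_L:=\limsup\|A-A^{(L)}\|/\sqrt P$ tends to $0$ as $L\to\infty$.
\end{enumerate}
\end{lmm}
\begin{IEEEproof}
\emph{Step 1: linearity.} Let $t=1-\sqrt P$. The hypothesis on $\phi$ and the monotonicity of $F$ give $F(t)=P-o(P)$. Conditionally on $U$, expand $\hat X_t$ in Hermite polynomials of $B_t/\sqrt t$, and let $e_k$ be the squared norm $\|\cdot\|^2$ of the part of degree $k$. Then $\sum_ke_k=F(t)\le Pt$. The part of degree one has the form $A_0B_t$, with $A_0=A_0(U)$ and $\|A_0\|^2=e_1/t\le P$. For a replica at level $t$, (\ref{mean}), Lemma~\ref{lem:replica} and (\ref{small}) give
\begin{equation}\label{ezero}
e_0=\|\E[X'|U]\|^2\le\II(U;U')\le2cP^{3/2}.
\end{equation}
Let $Q=P^{-1/4}$. Conditioning on $(U,B_Q)$ multiplies the squared norm of the part of degree $k$ by $(t/Q)^k$. Since $\hat X_Q$ is a function of $(U,B_Q)$,
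\[
F(t)^2=\ip{\hat X_Q}{\hat X_t}^2\le PQ\sum_ke_k(t/Q)^k\le PQe_0+Pe_1+P^2/Q.
\]
Thus $e_1\ge P-o(P)$, and $\|\hat X_t-A_0B_t\|^2=o(P)$. Also $\|\hat X_1-\hat X_t\|^2=F(1)-F(t)=o(P)$. This proves (b) for $A_0$. Conditioning on $V_s$ gives, uniformly in $0<s\le1$,
\begin{equation}\label{lin}
\|\hat X_s-\E[A_0B_s|V_s]\|^2=o(P).
\end{equation}

\emph{Step 2: large singular values.} Let $\Gamma=\Gamma(U)$ project onto the right singular vectors of $A_0$ with singular value above $\sqrt{LP}$. Then $\|\Gamma\|^2\le1/L$. Fix $s_0\in(0,1)$. By (\ref{small}), there is $s\in[s_0,(1+s_0)/2]$ with $\|C_s\|=O(P)$ and $\|\hat U_s\|=O(P)$, the constants depending only on $c$ and $s_0$. By (\ref{lin}),
\[
\|A_0B_s-\hat X_s\|^2=s\|A_0\|^2-F(s)+o(P)\le P-F(s_0)+o(P).
\]
With a replica at level $s$ we have $\ip{\hat X_s}{A_0\Gamma B_s}=\ip{X'}{A_0\Gamma B_s}$. Hence (\ref{mean}) gives
\begin{equation}\label{tail}
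s\|A_0\Gamma\|^2=\ip{A_0B_s}{A_0\Gamma B_s}\le\sqrt P\Big(\sqrt{P-F(s_0)+o(P)}+\sqrt{\II(U';U,\Gamma B_s)}\Big).
\end{equation}
Now $\II(U';\Gamma B_s|U)$ is the normalized divergence of $\Gamma B_s$, given $(U,U')$, from $\mathcal N(0,s\Gamma)$. Let $d$ be the same divergence for $\Gamma(B_s-sU')$. Data processing gives $d\le\DD_s(B_s-sU'|U,U')$. By (\ref{mean}), shifting by $s\Gamma U'$ raises $d$ to at most $2d+2\|\Gamma U'\|^2$. Moreover,
\[
\|\Gamma U'\|^2=\ip\Gamma{C_s}+\|\Gamma\hat U_s\|^2\le\|C_s\|/\sqrt L+\|\hat U_s\|^2.
\]
Lemma~\ref{lem:replica} then yields $\II(U';U,\Gamma B_s)\le6\|\hat U_s\|^2+2\|C_s\|/\sqrt L$. Substituting in (\ref{tail}),
\[
\limsup\,s_0\|A_0\Gamma\|^2/P\le\sqrt{1-s_0\phi(s_0)}+O(L^{-1/4}).
\]
Let $L\to\infty$ and then $s_0\uparrow1$. Since $\|A_0-A_0^{(L)}\|\le\|A_0\Gamma\|$, this proves (d) for $A_0$.

\emph{Step 3: the weaker receivers.} Let $A_1=A_1(U)$ be $A_0^{(L)}$ with $L=P^{-1/4}$. Step 2 gives $\|A_0-A_1\|^2=o(P)$, so (\ref{lin}) holds for $A_1$. With a replica at level $s$ and $A_1'=A_1(U')$,
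\[
\|\E[A_1B_s|V_s]\|^2=\ip{A_1B_s}{A_1'B_s}+s\ip{A_1B_s}{A_1'(U-U')}.
\]
The last term is $O(P^{11/8})$. Also $\DD_s(B_s|U,U')=\II(U';V_s|U)\le J(s)\le P$. So by (\ref{quad}), the first term on the right is $s\ip{A_1}{A_1'}+O(P^{5/4})$. Since $\ip{A_1}{A_1'}=\|\E[A_1|V_s]\|^2$, (c) holds for $A_1$, uniformly in $s$. Taking $s=t$ gives $\|A_1-\E[A_1|V_t]\|^2=o(P)$.

Finally, let $U'$ be a replica at level $t$. Using fresh randomness, draw $A$ from the conditional law of $A_1(U')$ given $U$. Then $A$ has the law of $A_1$, and $\II(X;A)\le\II(U;U')=o(P)$ by (\ref{ezero}). This is (a). Since $\|A-A_1\|^2=2\|A_1-\E[A_1|V_t]\|^2=o(P)$, properties (b)--(d) pass to $A$.
\end{IEEEproof}

Fix $L$ and put $\Pi=A^{(L)}(A^{(L)})^T$. This matrix has rank at most $m$, and
\[
0\preceq\Pi\preceq AA^T,\qquad|\Pi|_{\op}\le LP,\qquad\|\Pi\|^2\le LP^2.
\]
Let $Y_s=s\Pi+\tilde B_s$ for $0\le s\le\frac12$, where $\tilde B$ is an independent standard Brownian motion in $\mathbb R^{n\times n}$. Write $Y$ for the whole path, and define
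\[
H(s)=s\|\Pi\|^2-\II(\Pi;Y_s)\ge0.
\]
The next two lemmas connect $\Delta$ to $J$ through $H$.

\begin{lmm}\label{lem:deficit}
For fixed $L$, $\displaystyle\Delta\ge\int_0^1H(x^2/2)\,\frac{dx}{x^2}-o(P^2)$.
\end{lmm}
\begin{IEEEproof}
Write $\hat X=\hat X_1$. The map $A\mapsto\Pi$ is $2\sqrt{LP}$-Lipschitz, and Lemma~\ref{lem:linear}(c) gives $\|A-\E[A|V_1]\|^2=o(P)$. Hence
\[
\II(X;Y|V_1)\le\II(\Pi;Y|V_1)\le\tfrac12\|\Pi-\E[\Pi|V_1]\|^2=o(P^2).
\]
Let $X_\tau=\tau X+\beta_\tau$, with $\beta$ an independent Brownian bridge. Then $X_\tau\sim\mathcal N(0,\tau\mathbf I)$ and $\E[X|X_\tau]=X_\tau$. Applying (\ref{follmer}) to $\xi=X-\hat X$ and $T=(V_1,Y)$ gives
\begin{equation}\label{drift}
\Delta+o(P^2)=\int_0^1\|v_\tau\|^2d\tau,\qquad v_\tau=\E\Big[\frac{X-X_\tau}{1-\tau}\,\Big|\,X_\tau,V_1,Y\Big]-\hat X.
\end{equation}

\emph{Step 1: a test vector.} Fix $\tau\in(0,1)$. For $x\in[0,1]$, let $\cG_x$ be generated by $X_\tau$ and the path $Y$ up to time $x^2(1-\tau^2)/2$. Suppressing $\tau$ in the notation, put
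\[
\Pi_x=\E[\Pi|\cG_x],\qquad f_x=\Pi_xX_\tau,\qquad z_x=\E\Big[\frac{X-X_\tau}{1-\tau}\,\Big|\,\cG_x\Big],\qquad b=\int_0^1f_x\,dx.
\]
Both $f_x$ and $z_x$ are square-integrable martingales in $x$, and $z_0=0$. Orthogonality of increments gives $2\,d\ip{z_x}{f_x}\le x^{-1}d\|z_x\|^2+x\,d\|f_x\|^2$, and therefore
\begin{align*}
2\int_0^1\ip{z_x}{f_x}dx+\|b\|^2
&=2\int_0^1(1-x)\,d\ip{z_x}{f_x}+\|f_0\|^2+\int_0^1(1-x)^2d\|f_x\|^2\\
&\le\int_0^1\frac{1-x}{x}\,d\|z_x\|^2+\|f_0\|^2+\int_0^1(1-x)\,d\|f_x\|^2\\
&=\int_0^1\Big(\frac{\|z_x\|^2}{x^2}+\|f_x\|^2\Big)dx.
\end{align*}
Since $\|v_\tau\|^2\ge-2\ip{v_\tau}b-\|b\|^2$ and $\ip{v_\tau}{f_x}=\ip{z_x-\hat X}{f_x}$, we obtain
\begin{equation}\label{hardy}
\|v_\tau\|^2\ge\int_0^1\Big(2\ip{\hat X}{f_x}-\|f_x\|^2-\frac{\|z_x\|^2}{x^2}\Big)dx.
\end{equation}

\emph{Step 2: decoupling.} We claim that, uniformly in $\tau$ and $x$,
\begin{equation}\label{decouple}
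\|f_x\|^2=\tau\|\Pi_x\|^2+o(P^2),\qquad\ip{\hat X}{f_x}\ge\tau\|\Pi_x\|^2-o(P^2).
\end{equation}
Draw $\Pi',\Pi''$ from the conditional law of $\Pi$ given $\cG_x$, conditionally independently of each other and of all earlier variables. The information between $\Pi'$ and all earlier variables together is
\[
\II(\Pi;\cG_x)\le\II(X;A)+\tfrac12\|\Pi\|^2=:\iota=o(P).
\]
For the pair $(\Pi',\Pi'')$ it is at most $2\iota$, so $\DD_\tau(X_\tau|\Pi',\Pi'')\le2\iota$. Since $\|f_x\|^2=\ip{\Pi'X_\tau}{\Pi''X_\tau}$, the first claim follows from (\ref{quad}). For the second, write
\[
\ip{\hat X}{f_x}=\tau\ip{\Pi'\hat X}{\hat X}+\ip{\Pi'\hat X}{X_\tau-\tau\hat X}.
\]
Data processing gives $\DD_\tau(X_\tau-\tau\hat X|V_1,\Pi')\le\Delta+\iota=o(P)$, and $\|\Pi'\hat X\|\le LP^{3/2}$. By (\ref{mean}), the last term is $o(P^2)$. Next, $\DD_1(B_1|A,\Pi')\le\iota$ and $|A^T\Pi'A|_{\op}\le LP^{7/4}$. Lemma~\ref{lem:linear}(b) and (\ref{quad}) thus give
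\[
\ip{\Pi'\hat X}{\hat X}=\ip{\Pi'AB_1}{AB_1}+o(P^2)=\ip{\Pi'}{AA^T}+o(P^2).
\]
As $\ip{\Pi'}{AA^T}\ge\ip{\Pi'}\Pi=\|\Pi_x\|^2$, (\ref{decouple}) follows.

\emph{Step 3: interpolation.} Let
\[
\Theta(\tau,s)=s\|\Pi\|^2-\II(\Pi;Y_s|X_\tau)=s\|\Pi\|^2+\II(X;X_\tau)-\II(X,\Pi;X_\tau,Y_s).
\]
Then $\Theta(0,s)=H(s)$ and $0\le\Theta\le s\|\Pi\|^2$. The vector $X_\tau$ is an AWGN observation of $X$ of quality $\tau/(1-\tau)$. So at $s=x^2(1-\tau^2)/2$, (\ref{immse}) gives $\partial_\tau\Theta=\|z_x\|^2$ and $\partial_s\Theta=\|\Pi_x\|^2$. Integrating along this curve for fixed $x$,
\begin{equation}\label{interp}
\int_0^1\big(x^2\tau\|\Pi_x\|^2-\|z_x\|^2\big)d\tau=H(x^2/2).
\end{equation}
In particular $\int_0^1\|z_x\|^2d\tau\le x^2\|\Pi\|^2$, so Fubini's theorem applies. Combining (\ref{drift})--(\ref{interp}) proves the lemma.
\end{IEEEproof}

\begin{lmm}\label{lem:concave}
For $x>0$ and $0<s\le\frac12$,
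\[
H(s)\ge s\|\E[\Pi|V_x]\|^2+xJ'(x)-J(x)+\tfrac12\big(xJ'(x)-s\|\Pi\|^2\big)_+^2.
\]
\end{lmm}
\begin{IEEEproof}
Let $\psi(\theta)=\II(\Pi,U;Y_{\theta s},V_{(1-\theta)x})$ for $\theta\in[0,1]$. Let $C$ be the conditional covariance of the vector $(\Pi,U)$ given these two observations, and put $\Lambda=C^{1/2}\operatorname{diag}(s\mathbf I_{n^2},-x\mathbf I_m)C^{1/2}$. By (\ref{immse}),
\[
\psi'=\tfrac1m\E\Tr\Lambda,\qquad\psi''=-\tfrac1m\E\Tr\Lambda^2.
\]
The matrix $\Lambda$ has at most $m$ negative eigenvalues, so $\Tr\Lambda^2\ge(-\Tr\Lambda)_+^2/m$. By Jensen's inequality, and since $\psi'$ is nonincreasing, $\psi''\le-(-\psi'(0))_+^2$. Hence
\[
\psi(1)\le\psi(0)+\psi'(0)-\tfrac12(-\psi'(0))_+^2.
\]
Now substitute $\psi(0)=J(x)$, $\psi(1)=s\|\Pi\|^2-H(s)$ and $\psi'(0)=s\|\Pi\|^2-s\|\E[\Pi|V_x]\|^2-xJ'(x)$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:conv}]
We have $\int_0^1(xJ'(x)-J(x))x^{-2}dx=J(1)-J'(0)\ge J(1)-P$. Lemmas~\ref{lem:deficit} and~\ref{lem:concave} therefore give
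\[
P-F(1)=\Delta+P-J(1)\ge\frac12\int_0^1\Big(\|\E[\Pi|V_x]\|^2+\big(J'(x)-LP^2\big)_+^2\Big)dx-o(P^2).
\]
By (\ref{small}), $J'(x)/P\to1$ for $x<1$. Let $\bar A=\E[A^{(L)}|V_x]$. Then $\E[\Pi|V_x]\succeq\bar A\bar A^T$, and the latter has rank at most $m$. Thus $|\E[\Pi|V_x]|^2\ge|\bar A|^4/m$, and $\|\E[\Pi|V_x]\|^2\ge\|\bar A\|^4$ by Jensen's inequality. Since $\|\E[A|V_s]\|$ is nondecreasing in $s$, Lemma~\ref{lem:linear}(c) gives
\[
\liminf\|\bar A\|/\sqrt P\ge\sup_{0<s\le x}\sqrt{\phi(s)}-\delta_L.
\]
Apply Fatou's lemma, and then let $L\to\infty$ using Lemma~\ref{lem:linear}(d).
\end{IEEEproof}

\section{An Achievable Scheme with $K$ Selection Layers}

Fix $K\ge0$, $P_a>0$, $P_d\ge0$, and
\begin{equation}\label{params}
0<Q_1\le\dots\le Q_K\le Q_d,\qquad P=p_0\ge\dots\ge p_K=P_a+P_d,\qquad0<\eta_0\le\dots\le\eta_K=1.
\end{equation}
Set $Q_0=0$, $Q_{K+1}=\infty$, $R_d=\ln(1+P_dQ_d)$, $h_0=\sqrt{\eta_0}$, and, for $1\le k\le K$,
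\[
R_k=\ln\frac{1+p_{k-1}Q_k}{1+p_kQ_k},\qquad h_k=\sqrt{\eta_k-\eta_{k-1}}+\sqrt{\eta_{k-1}R_k}.
\]

Fix $\rho\in(0,1)$. Take a tree of depth $K$ in which each node at depth $k-1$ has $\lceil e^{m\rho R_k/2}\rceil$ children, and assign a separate block of $m$ source samples to every node. The source length is thus exponential in $m$, which the regime $\kappa\to0$ permits.

The encoder starts at the root, with block $S_0$, and sets $G_0=\sqrt{\eta_0}S_0$. At stage $k$, let $u_k=G_{k-1}/|G_{k-1}|$. The encoder moves to the child, of index $i_k$, whose block $S_k$ has the largest inner product with $u_k$. Using one spare source sample $\zeta_k$, it forms
\[
\xi_k=S_k-(u_k\cdot S_k)u_k+\zeta_ku_k,\qquad G_k=G_{k-1}+\sqrt{\eta_k-\eta_{k-1}}\,\xi_k.
\]
It also finds the position $i_d$ of the largest of $\lceil e^{m\rho R_d/2}\rceil$ further source samples. With $G=G_K$, the channel input is
\[
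U=\sum_{k=1}^KU_k(i_k)+\sqrt{P_a}\,G+U_d.
\]
Here $U_k(\cdot)$ is a random spherical codebook of power $p_{k-1}-p_k$. The word $U_d$ has power $P_d$ and conveys $i_d$ by dirty-paper coding \cite{Costa} against $\sqrt{P_a}\,G$, designed for quality $Q_d$.

\begin{thm}\label{thm:ach}
For any parameters (\ref{params}), let $g_k=h_0^2+\dots+h_k^2$. Then $(\cF,P)$ is achievable whenever, for $0\le k\le K$ and all $Q>0$ in $[Q_k,Q_{k+1})$,
\[
\cF(Q)\le g_k\frac{P_aQ}{1+p_kQ}+\ln(1+P_dQ_d)\,\mathbf 1\{Q\ge Q_d\}.
\]
\end{thm}
\begin{IEEEproof}
We prove the statement with each rate multiplied by $\rho$, also inside $h_k$, and then let $\rho\uparrow1$. Limits below are in probability as $m\to\infty$.

The choice at stage $k$ depends only on the components of fresh blocks along $u_k$. Given the past, $i_k$ is therefore uniform, and $\xi_k$ is standard Gaussian and independent of $i_k$. Hence $S_0,\xi_1,\dots,\xi_K$ are i.i.d., and $G\sim\mathcal N(0,\mathbf I_m)$ is independent of all indices.

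The maximum of $M$ standard Gaussians is $(1+o(1))\sqrt{2\ln M}$, so $u_k\cdot S_k/\sqrt m\to\sqrt{\rho R_k}$. Consequently
\[
S_k=\xi_k+\sqrt{\rho R_k/\eta_{k-1}}\;G_{k-1}+o(\sqrt m).
\]
The main term equals $h_kG$ plus a white Gaussian vector independent of $(G,i_d)$, and the same is true of $S_0$. Costa's joint-typicality encoder gives $|U_d|^2/m\to P_d$ and $U_d\cdot G/m\to0$, and we keep $|U_d|^2/m$ bounded by sending zero when it fails. Thus $S_k\cdot G/m\to h_k$ and $S_k\cdot U_d/m\to0$. Each spherical codeword is asymptotically orthogonal to all the other vectors involved.

A receiver with $Q_k\le Q<Q_{k+1}$ decodes and subtracts layers $1,\dots,k$ in turn. When decoding layer $j$, it adds noise to simulate quality $Q_j$. The disturbance is independent of the $j$th codebook and its empirical power tends to $p_j+1/Q_j$. Nearest-neighbor decoding therefore succeeds at any rate below $R_j/2$ \cite{Lapidoth}. If $Q\ge Q_d$, removing all $K$ layers leaves Costa's channel, and $i_d$ is decoded because its rate is below $R_d/2$. Only finitely many requirements have been placed on the codebooks, so deterministic ones can be fixed.

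Let $\tilde V$ be the received word after $k$ subtractions. Then $|\tilde V|^2/m\to p_k+1/Q$ and $S_j\cdot\tilde V/m\to h_j\sqrt{P_a}$. For $0\le j\le k$, the receiver knows the position of $S_j$ and estimates it by $\hat S_j=h_j\sqrt{P_a}\,\tilde V/(p_k+1/Q)$. The reduction in squared error satisfies
\[
\frac{2S_j\cdot\hat S_j-|\hat S_j|^2}{m}\to h_j^2\frac{P_aQ}{1+p_kQ}.
\]
If $Q\ge Q_d$, sample $i_d$ is estimated by $\sqrt{m\rho R_d}$, which contributes $\rho R_d$. All other samples are estimated by zero.

There are $e^{O(m)}$ blocks and samples, so the largest of their squared norms, divided by $m$, has bounded moments of every order. The reductions are thus uniformly integrable, also on the event of a decoding error, and the limits hold in expectation. Likewise the power tends to $P$.
\end{IEEEproof}

The case $K=0$ is (\ref{oldub}). With selection, the gain $g_K$ exceeds $1$ as soon as one $R_k$ is positive.

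\section{Analysis for Specific Profiles}

\subsection{Continuous Profiles with Small Amplitude}

\begin{thm}\label{thm:second}
Let $\cF\ge0$ be bounded and continuous on $(0,\infty)$, with $0<a=\sup_Q\cF(Q)/Q<\infty$. Let $Q_*$ be the largest maximizer of $\cF(Q)/Q$, or $0$ if there is none, and define $\eta$ by (\ref{eta}). Then, as $\epsilon\to0$,
\[
P_{\min}(\epsilon\cF)=a\epsilon+\frac{a^2\epsilon^2}{2}\int_0^{Q_*}\big(1+\eta(Q)^2\big)\,dQ+o(\epsilon^2).
\]
\end{thm}
\begin{IEEEproof}
For the upper bound, fix $\delta>0$ and $K\ge1$, or $K=0$ if $Q_*=0$. In Theorem~\ref{thm:ach} take $P_d=0$, $Q_k=kQ_*/K$ for $1\le k\le K$, $\eta_k=\min\{1,\eta(Q_{k+1})+\delta\}$ for $k<K$, and $\eta_K=1$. Put
\[
w_k=Q_k\eta_{k-1}(\eta_k-\eta_{k-1}),\qquad\Sigma=\sum_{k=1}^Kw_k,
\]
and choose
\[
p_{k-1}-p_k=a^2\epsilon^2w_k,\qquad P_a=a\epsilon+a^2\epsilon^2(Q_*-2\Sigma+\delta).
\]
Then $R_k=a^2\epsilon^2Q_kw_k(1+O(\epsilon))$, so $g_K=1+2a\epsilon\Sigma+O(\epsilon^2)$. Hence
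\begin{equation}\label{powers}
P=a\epsilon+a^2\epsilon^2(Q_*-\Sigma+\delta),\qquad g_KP_a=a\epsilon+a^2\epsilon^2(Q_*+\delta)+O(\epsilon^3).
\end{equation}
It suffices to show that, for small $\epsilon$,
\begin{equation}\label{need}
g_kP_a\ge\epsilon\cF(Q)/Q+\epsilon P\cF(Q),\qquad Q_k\le Q<Q_{k+1}.
\end{equation}
If $\eta_k<1$, then $g_k\ge\eta_k=\eta(Q_{k+1})+\delta$, and (\ref{need}) holds with slack $a\delta\epsilon-O(\epsilon^2)$. If $\eta_k=1$, then $g_k=g_K$, and there are two cases. For $Q\le Q_*+\delta/2$, the right side of (\ref{need}) is at most $a\epsilon+a\epsilon P(Q_*+\delta/2)$, and (\ref{powers}) applies. For $Q>Q_*+\delta/2$, continuity and boundedness keep $\cF(Q)/Q$ below a constant smaller than $a$, so there is again slack of order $\epsilon$.

The function $\eta$ is uniformly continuous on $(0,Q_*]$. Summation by parts shows that $\Sigma\to\frac12\int_0^{Q_*}(1-\eta^2)\,dQ$ as $K\to\infty$ and then $\delta\to0$. With (\ref{powers}), this proves the upper bound.

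If $Q_*=0$, the lower bound follows from (\ref{oldlb}). Otherwise, replacing $\cF(Q)$ by $\cF(Q_*Q)$ multiplies both sides of the claim by $Q_*$, so we may assume $Q_*=1$. Let $P=P_{\min}(\epsilon\cF)+\epsilon^3=a\epsilon+O(\epsilon^2)$. For each $\epsilon$, choose an encoder of power at most $P$ with $F\ge\epsilon\cF-\epsilon^3$ on a finite grid in $(0,1]$ that has mesh at most $\epsilon$ and contains $1$. Along any sequence $\epsilon\to0$, the monotonicity of $F$ and the continuity of $\cF$ give $1\ge\phi(t)\ge\cF(t)/(at)$ for $t<1$. The last expression tends to $1$ as $t\uparrow1$. Theorem~\ref{thm:conv} applies, and $F(1)\ge a\epsilon-\epsilon^3$ completes the proof.
\end{IEEEproof}

For comparison, consider the layered scheme of \cite[Sec.~V-C]{BT}, and let $Q_*>0$. Its fidelity is $P_aQ/(1+PQ)+d(Q)$, where $d$ is a step function whose jump at $Q_k$ is at most $Q_k$ times the power of layer $k$. If it meets $\epsilon\cF$, then for $0<t<Q_*$,
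\[
(P-a\epsilon)Q_*\ge\frac{P_aPQ_*^2}{1+PQ_*}+\Big(\frac{Q_*}t-1\Big)d(t).
\]
When $P=a\epsilon+O(\epsilon^2)$, this forces $d(t)=O(\epsilon^2)$, and so $P_a\ge\epsilon\cF(t)/t-O(\epsilon^2)$. Letting $t\uparrow Q_*$ gives $P\ge a\epsilon+a^2Q_*\epsilon^2-o(\epsilon^2)$, which uncoded transmission already attains. That scheme is therefore strictly suboptimal for small $\epsilon$, with any number of layers, unless $\eta\equiv1$.

\subsection{Rational Profile with Order Two}

Let $\cF(Q)=\alpha Q^2/(1+\alpha Q^2)$. Here $a=\sqrt\alpha/2$, $Q_*=1/\sqrt\alpha$, and $\eta=2x/(1+x^2)$ for $x=\sqrt\alpha\,Q\le1$. Theorem~\ref{thm:second} gives
\[
P_{\min}(\epsilon\cF)=\sqrt\alpha\Big(\frac\epsilon2+\frac\pi{16}\epsilon^2+o(\epsilon^2)\Big).
\]
In place of $\pi/16$, the bound (\ref{oldlb}) gives $1/8$ and the scheme of \cite{BT} gives $1/4$. We next treat $\epsilon=1$, the case studied in \cite{BT}.

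\begin{thm}
For the rational profile with order two and every $\alpha>0$,
\[
0.672\sqrt\alpha\le P_{\min}(\cF)\le\tfrac{121}{144}\sqrt\alpha.
\]
\end{thm}
\begin{IEEEproof}
By scaling, take $\alpha=1$. The lower bound is (\ref{oldlb}) at $Q=1.3$. For the upper bound, define on $[0,1]$
\[
p(y)=\frac{121}{144}-\frac{y^3}6+\frac{y^9}{72},\quad\mu(y)=2-\frac{y^6}2,\quad\nu(y)=\mu(y)-yp(y),\quad\gamma(y)=1+\frac{y^2}3+\frac{y^4}{20}.
\]
Differentiation gives $-3.4\le\nu'<0$ and $\nu''\le2y^2-15y^4\le\frac1{15}$, so $\frac{13}{16}\le\nu\le2$. Thus $q(y)=y/\nu(y)$ increases from $0$ to $\frac{16}{13}$. In Theorem~\ref{thm:ach} take
\[
\eta_k=\frac{k+1}{K+1},\quad p_k=p(\eta_k),\quad Q_k=q(\eta_{k-1}),\quad P_a=p(1)=\frac{11}{16},\quad P_d=0.
\]
The power is below $\frac{121}{144}$. Since $q/(1+pq)=y/\mu$ and $-p'=y^2\mu/4$, we have, uniformly in $k$ as $K\to\infty$,
\[
(K+1)R_k=\eta_k^3/4+o(1),\qquad g_k=\int_0^{\eta_k}(1+y^2/2)^2dy+o(1)=\eta_k\gamma(\eta_k)+o(1).
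\]
It remains to compare the limiting fidelity with $\cF$.

For $Q\ge\frac{16}{13}$ and $N=1/Q$, the limiting fidelity is $\omega/(P_a+N)$, where $\omega=\gamma(1)P_a=\frac{913}{960}$. This exceeds $1/(1+N^2)$ for every $N\ge0$, because $4\omega(\omega-P_a)=\frac{923956}{921600}>1$.

For $Q=q(y)$, the limiting fidelity is $P_ay^2\gamma/\mu$, while $\cF(Q)=y^2/(y^2+\nu^2)$. So we need
\[
\Phi(y):=\gamma(y)\big(y^2+\nu(y)^2\big)-\tfrac{16}{11}\mu(y)\ge0,\qquad0\le y\le1.
\]
At $y=0,\frac1{20},\dots,1$, the values of $1000\,\Phi(y)$ are at least
\[
1090,\ 930,\ 784,\ 652,\ 533,\ 428,\ 335,\ 256,\ 190,\ 136,\ 94,\ 64,\ 44,\ 34,\ 31,\ 34,\ 40,\ 48,\ 59,\ 76,\ 114.
\]
The function $w=y^2+\nu^2$ satisfies $0\le w\le5$, $w'\le2$ and $w''\le26$. The functions $\gamma,\gamma',\gamma''$ are nonnegative and at most $1.39$, $0.87$, $1.27$, respectively, and $-\mu''\le15$. Hence $\Phi''\le68$. Between grid points, therefore, $\Phi\ge0.031-68/(8\cdot20^2)>0$.
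\end{IEEEproof}

\end{document}
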